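# The exact complexity of local weak l-minimality in semialgebraic set-valued optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how hard it is to recognize a local weak l-minimal solution of a finite-dimensional set-valued optimization problem whose data are given by existential formulas over the reals. The question is complete for the class ∀∃∀ℝ, at the third level of the real polynomial hierarchy. It remains so for unconstrained problems with two variables and two criteria whose values are convex polynomial images of a cube of arbitrary dimension, even if one only has to tell a sharp solution from a point with a descent direction. With one variable, or with a compact convex graph, the question is ∃∀ℝ-complete. Hence, unless the hierarchy collapses, no optimality condition that can be written down in polynomial time with fewer than three quantifier blocks is both necessary and sufficient. For conditions that quantify over a bounded number of elements of a first-order approximation, we prove this without any complexity assumption. The main tool replaces each block of real quantifiers by one real variable ranging over a finite, existentially defined set.

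**Keywords:** set-valued optimization, local weak l-minimal solutions, approximations, optimality conditions, real polynomial hierarchy

## 1. Introduction

Under the set criterion, a decision is judged by its whole set of outcomes; see Kuroiwa, Tanaka and Ha (1997) and Khan, Tammer and Zălinescu (2015). Optimality conditions for this criterion have been obtained from directional derivatives (Kuroiwa, 2009), as multiplier rules (Amahroq and Oussarhan, 2019; Bouza, Quintana, Tammer and Tuan, 2021), and from first-order approximations (Gadhi and Ichatouhane, 2022). Their form comes from scalar and vector optimization. Typically they assert that multipliers exist, or that in every direction some element of an approximation fails to decrease. For nonconvex problems a gap remains between necessity and sufficiency. One may hope to close it with a better derivative, or with the second-order conditions that Gadhi and Ichatouhane propose to investigate. We ask whether any condition of such a form can close it.

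The problem under study is

$$(P):\begin{cases}\min F(x)\\ \text{subject to } G(x)\cap(-Z^+)\neq\emptyset,\ x\in S,\end{cases}$$

where $S\subseteq\mathbb R^n$, $F:\mathbb R^n\rightrightarrows\mathbb R^m$ and $G:\mathbb R^n\rightrightarrows\mathbb R^l$. The ordering cones $Y^+\subsetneq\mathbb R^m$ and $Z^+\subseteq\mathbb R^l$ are closed, convex and solid. The feasible set is denoted by $\Omega$. The sets, graphs and cones are given by existential formulas with rational coefficients. This covers values $F(x)=\{f(x,w):w\in U(x)\}$ with a polynomial $f$ and polynomial constraints on $w$.

We obtain the following classification for the task of deciding whether a given rational point $\bar x$ is a local weak l-minimal solution.

| Class of problems | Complexity |
|---|---|
| general; already $n=m=2$ with convex values | ∀∃∀ℝ-complete |
| one variable, $m\ge2$ | ∃∀ℝ-complete |
| compact convex graph over $\Omega$, $m\geq 2$ | ∃∀ℝ-complete |
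| one criterion, $F(\bar x)$ compact | in ∃∀ℝ ∩ ∀∃ℝ |

The first two lower bounds hold for unconstrained problems with $F(x)=f(x,[-1,1]^d)$, where $d$ is part of the input and $f$ is affine in $x$ and of degree at most five in $w$. Such a mapping coincides with its own first-order model. The bounds persist when $\bar x$ is known either to be a sharp solution or to have a first-order descent direction. For a single-valued polynomial objective with the componentwise order, a linear program separates these two cases.

Checking local optimality in scalar quadratic programming is coNP-hard (Murty and Kabadi, 1987), and polynomial bilevel programming is $\Sigma_2^p$-hard (Bolte, Le, Pauwels and Vaiter, 2024). Complete problems for the real hierarchy were studied by Bürgisser and Cucker (2009) and by Schaefer and Štefankovič (2024). The closest result we know is the ∀∃ℝ-completeness of the Hausdorff distance problem for semialgebraic sets (Jungeblut, Kleist and Miltzow, 2024, combined with Schaefer and Štefankovič, 2024). There, the ambient dimension grows with the number of quantified variables.

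In our problems the dimensions of the decision and outcome spaces are fixed. A circle of directions and a planar Pareto front must each simulate a block of arbitrarily many real quantifiers. Boolean variables can be packed into the digits of one number, as in Stockmeyer (1976), but real witnesses may need exponentially many digits. We overcome this by confining the optimal moves of a polynomial minimax game, up to a small error, to finite sets of critical points. As far as we know, both this reduction and the completeness results are new.

Section 2 contains the definitions and an effective lemma. Section 3 gives conditions with three quantifier blocks, the upper bounds, and the unconditional impossibility result. The reduction to finite sets is proved in Section 4 and the completeness results in Section 5. Section 6 concludes.

## 2. Preliminaries

We write $I=[-1,1]$, $\operatorname{conv}$ for the convex hull and $\partial$ for the Clarke subdifferential. After a translation, $\bar x=0$, and we assume $F(0)\ne\emptyset$. We use standard facts on semialgebraic sets, namely choice, smooth stratification and the dimension of fibres (Bochnak, Coste and Roy, 1998).

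**Definition 1** *A point $x$ improves $0$ if $x\in\Omega$ and $F(0)\subseteq F(x)+\operatorname{int}Y^+$. The origin is a local weak l-minimal solution of $(P)$ if it is feasible and no $x\neq0$ in some neighbourhood of $0$ improves it.*

For unconstrained problems we always take $Y^+=\mathbb R^m_+$ and $e=(1,\dots,1)$.

**Definition 2** *The origin is a sharp solution for $F$ if there is $c>0$ such that*
$$F(0)+c\|x\|e\not\subseteq F(x)+Y^+\quad\text{for all }x\ne0\text{ near }0 .$$
*A vector $v\neq0$ is a descent direction for $F$ if there is $c>0$ such that*
$$F(0)-c\tau e\subseteq F(\tau v)+Y^+\quad\text{for all small }\tau>0 .$$

A sharp solution is a local weak l-minimal solution, and a point with a descent direction is not.

**Definition 3** *For a nonempty compact set $\mathcal A\subset\mathbb R^m\times L(\mathbb R^n,\mathbb R^m)$, put*
$$F_{\mathcal A}(x)=\{y+Ax:(y,A)\in\mathcal A\}.$$

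Such unions of affine maps serve as derivatives in Artstein (1995). The linear parts $A$ form a compact first-order approximation of $F_{\mathcal A}$ at $0$ in the sense of Gadhi and Ichatouhane (2022), with zero remainder.

A $\Sigma_k$ sentence has the form $\exists z^1\forall z^2\cdots\varphi(z^1,\dots,z^k)$. It has $k$ alternating blocks of real variables, and $\varphi$ is a Boolean combination of polynomial inequalities with rational coefficients. The class $\Sigma_k\mathbb R$ consists of the decision problems that reduce in polynomial time, in the Turing model, to the truth of such sentences. Their complements form $\Pi_k\mathbb R$. Thus ∃∀ℝ $=\Sigma_2\mathbb R$ and ∀∃∀ℝ $=\Pi_3\mathbb R$. These classes contain the corresponding levels of the classical polynomial hierarchy. Assumptions on the data, such as convexity, are promises and need not be checked.

We allow polynomials to be given by straight-line programs. One extra variable per operation, placed in the innermost block, removes this convention. In particular, the constant
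$$\varepsilon_L=2^{-2^L}$$
costs $L$ squarings.

A formula is *short* if it is computed from the input in polynomial time and its number of quantifier blocks is bounded independently of the input. A set is *presented* if it is defined by a short existential formula. A presented set is a coordinate projection of the solution set of a short system of quadratic equations. To see this, write $g\geq 0$ as $g=z^2$ and $g>0$ as $gz^2=1$, use products for disjunctions and sums of squares for conjunctions, and introduce a variable for each operation.

The next lemma is standard. Part (b) is the device used by Koiran (1999).

**Lemma 1** *Let $E\subseteq\mathbb R^d$ be defined by a short formula. One can compute a polynomially bounded integer $L_0$ such that the following hold for all $L\ge L_0$.*

*(a) If $d=1$, then $(0,\varepsilon_L]$ is contained in $E$ or disjoint from $E$.*

*(b) If $E$ has empty interior, then $c_L=(\varepsilon_L,\varepsilon_{2L},\dots,\varepsilon_{dL})\notin E$. Moreover, $\|c_L\|_1\le2\varepsilon_L$.*

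*(c) Let $E$ be the graph of a function $V(z,\varepsilon)$, and fix a real vector $z$. If $V(z,\varepsilon)\neq0$ for all small $\varepsilon>0$, then $|V(z,\varepsilon)|\ge\varepsilon^{2^L}$ for all small $\varepsilon>0$.*

**Proof** We use quantifier elimination with a bounded number of blocks (Basu, Pollack and Roy, 2006, Theorem 14.16). It describes $E$ by sign conditions on nonzero integer polynomials of degree at most $\beta$ with coefficients of modulus at most $2^\beta$, where $\log\beta$ is bounded by a fixed polynomial in the length of the formula. Choose $2^{L_0}\geq\beta+1$.

- A nonzero univariate integer polynomial with such coefficients has no root in $(0,2^{-\beta-1}]$, whatever its degree. This gives (a).

- We have $\varepsilon_{iL}=\varepsilon_L^{2^{(i-1)L}}$. So distinct monomials of degree at most $\beta$, evaluated at $c_L$, are distinct powers of $\varepsilon_L$. By the first point, none of the polynomials vanishes at $c_L$. Membership in $E$ is therefore constant near $c_L$, which gives (b).

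- Fix $z$. The graph of $V(z,\cdot)$ has empty interior. Hence a nonzero real polynomial $g$ of degree at most $\beta$ satisfies $g(\varepsilon,V(z,\varepsilon))=0$ for small $\varepsilon>0$. Dividing by a power of the second variable, we may assume $g(\cdot,0)\not\equiv0$. For small $\varepsilon$ with $|V(z,\varepsilon)|\le1$, we get $c\varepsilon^\beta\le|g(\varepsilon,0)|\le C|V(z,\varepsilon)|$ with constants $c,C>0$. This gives (c). ■

We shall mostly use (a) as follows: a short property that holds for all sufficiently small positive numbers holds for $\varepsilon_L$.

## 3. Necessary and sufficient optimality conditions

We begin with first-order conditions for $F_{\mathcal A}$. Let $\Lambda$ be the unit simplex of $\mathbb R^m$. For $\lambda\in\Lambda$, let $\mathcal A(\lambda)$ be the set of pairs $(y,A)\in\mathcal A$ that minimize $\langle\lambda,y\rangle$. Put
$$\Delta(v)=\sup_{\lambda\in\Lambda}\ \min_{(y,A)\in\mathcal A(\lambda)}\langle\lambda,Av\rangle .$$
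The proof of the following proposition is the classical argument of Danskin (1967).

**Proposition 1** *(a) If $\Delta(v)>0$ for all $v\ne0$, then $0$ is a sharp solution for $F_{\mathcal A}$ and for $\operatorname{conv}F_{\mathcal A}$.*

*(b) If $\Delta(v)<0$, then $v$ is a descent direction for $\operatorname{conv}F_{\mathcal A}$.*

**Proof** Let $h(x,\lambda)=\min_{\mathcal A}\langle\lambda,y+Ax\rangle$.

- Suppose that sharpness fails for one of the two mappings. Then there are $x_j\to0$ with $x_j/\|x_j\|\to v$ and $h(x_j,\lambda)\le h(0,\lambda)+\|x_j\|/j$ for all $\lambda\in\Lambda$. Fix $\lambda$, and let $(y_j,A_j)$ attain $h(x_j,\lambda)$. Since $\langle\lambda,y_j\rangle\ge h(0,\lambda)$, we have $\langle\lambda,A_jx_j\rangle\le\|x_j\|/j$. A cluster point $(y,A)$ lies in $\mathcal A(\lambda)$ and satisfies $\langle\lambda,Av\rangle\le0$. Hence $\Delta(v)\le0$.

- For all $\tau>0$ and $\lambda\in\Lambda$ we have $h(\tau v,\lambda)\le h(0,\lambda)+\tau\Delta(v)$. The separation theorem gives (b), with $c=-\Delta(v)$. ■

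These conditions have three quantifier blocks: *for every* direction *there is* a weight such that *every* active element increases. We show that two blocks cannot do the same work.

For $s,t\in I$ put $\pi(t)=(t^2-2t,\,t^2+2t)$ and $\lambda_s=\left(\frac{1+s}2,\frac{1-s}2\right)$. Then
$$\langle\lambda_s,\pi(t)\rangle=(t-s)^2-s^2,\qquad\langle\lambda_s,e\rangle=1. \tag{1}$$
For a nonempty finite set $W\subset\mathbb R\times\mathbb R^2$, let $W_t=\{\alpha:(t,\alpha)\in W\}$. We call $t$ a *label* if $W_t\ne\emptyset$, and we put
$$r_W(v)=\max_{t\text{ label}}\ \min_{\alpha\in W_t}\langle\alpha,v\rangle .$$
Suppose that the labels lie in $I$. By (1), the family $\mathcal A_W=\{(\pi(t),\langle\alpha,\cdot\rangle e):(t,\alpha)\in W\}$ then has $\Delta=r_W$.

**Definition 4** *A rule of type ∃∀ is given by an integer $k$, two sets $\Xi,\Theta$ and an arbitrary relation $\mathcal R$, all independent of $\mathcal A$. It accepts $\mathcal A$ if*
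$$\exists\xi\in\Xi\ \ \exists a\in\mathcal A^k\ \ \forall\theta\in\Theta\ \ \forall b\in\mathcal A^k:\quad\mathcal R(\xi,a,\theta,b).$$
*A rule of type ∀∃ is the negation of a rule of type ∃∀.*

The variables $\xi$ and $\theta$ may stand for multipliers, directions or any other auxiliary objects.

**Theorem 1** *Let $n=m=2$. No rule of type ∃∀ or ∀∃ accepts every finite $\mathcal A$ for which $0$ is a sharp solution for $\operatorname{conv}F_{\mathcal A}$, and rejects every finite $\mathcal A$ for which this mapping has a descent direction.*

**Proof** Let $N=k+4$, and let $v_1,\dots,v_N$ be equally spaced unit vectors. Choose $\alpha_j^+,\alpha_j^-$ so that the set where both $\langle\alpha_j^\pm,\cdot\rangle$ are positive is the open sector of half-angle $3\pi/(2N)$ about $v_j$. These sectors cover $\mathbb R^2\setminus\{0\}$, and $v_j$ lies outside the closures of all the other sectors. Let $W$ have $N$ labels $t_j\in I$, with $W_{t_j}=\{\alpha_j^+,\alpha_j^-\}$. We apply Proposition 1 to the families below.

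- The family $\mathcal A_W$ gives a sharp solution. Suppose that an ∃∀ rule accepts it, with witness $(\xi,a)$. Some label $t_j$ does not occur in $a$. Deleting that label preserves acceptance, but makes $v_j$ a descent direction.

- Replace $t_1$ by $k+1$ new labels, each carrying the three vectors $\alpha_1^+,\alpha_1^-,-v_1$. Now $v_1$ is a descent direction. Suppose that an ∀∃ rule rejects this family, with witness $(\xi,a)$. One of the $k+1$ added elements carrying $-v_1$ does not occur in $a$. Deleting it preserves rejection, but makes $0$ a sharp solution. ■

**Remark 1** Take the set of linear parts of $\mathcal A$ as the approximation. The necessary condition of Gadhi and Ichatouhane (2022, Theorem 1) is then a rule of type ∀∃. Their definition also admits smaller approximations, for which that condition can fail. For example, $0$ is a sharp solution for $F(x)=\{(1,-1)+xe,\ (-1,1)-xe\}$, $x\in\mathbb R$. The single operator $x\mapsto xe$ satisfies their hypotheses, yet it maps $-1$ into $-\operatorname{int}Y^+$.

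We return to the general problem $(P)$. The proof of the next theorem writes down a necessary and sufficient condition in each case.

**Theorem 2** *Let the data of $(P)$ be given by existential formulas. Deciding whether $0$ is a local weak l-minimal solution belongs to*

*(a) $\Pi_3\mathbb R$ in general;*

*(b) $\Sigma_2\mathbb R$ if $n=1$;*

*(c) $\Sigma_2\mathbb R$ if $\{(x,y):x\in\Omega,\ y\in F(x)\}$ is compact and convex;*

*(d) $\Sigma_2\mathbb R\cap\Pi_2\mathbb R$ if $m=1$ and $F(0)$ is compact.*

**Proof** The set $\Omega$ is presented, so the requirement $0\in\Omega$ can be added to any of the sentences below. We assume that it holds. The set $\operatorname{int}Y^+$ is also presented: $y$ belongs to it if and only if, for some $\tau>0$, all the points $y\pm\tau e_i$ lie in $Y^+$, where the $e_i$ are the coordinate vectors. Hence the statement
$$\mathcal N(x):\qquad x\notin\Omega\quad\text{or}\quad\exists\bar y\in F(0)\ \forall y\in F(x):\ \bar y-y\notin\operatorname{int}Y^+ ,$$
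which says that $x$ does not improve $0$, is a short ∃∀ formula.

- (a) By Lemma 1(a), $0$ is a solution if and only if $\mathcal N(x)$ holds whenever $0<\|x\|\le\varepsilon_L$.

- (b) By Lemma 1(a), $0$ is a solution if and only if $\mathcal N(\varepsilon_L)$ and $\mathcal N(-\varepsilon_L)$ hold.

- (c) We claim that $0$ is a solution if and only if
$$\exists\bar y_0,\dots,\bar y_n\in F(0)\ \ \forall x\in\Omega:\quad\{\bar y_0,\dots,\bar y_n\}\not\subseteq F(x)+\operatorname{int}Y^+ . \tag{2}$$
This is a short ∃∀ sentence, and it is clearly sufficient. For necessity we use Helly's theorem, as in Levin (1969). Fix $e\in\operatorname{int}Y^+$. On the compact convex set $C=\Omega\cap\operatorname{dom}F$ put
$$\psi(x,\bar y)=\min\{\tau:\bar y+\tau e\in F(x)+Y^+\}.$$
This function is convex and lower semicontinuous in $x$, and uniformly Lipschitz in $\bar y$. It is negative exactly when $\bar y\in F(x)+\operatorname{int}Y^+$.

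  Suppose that (2) fails. By compactness of $F(0)^{n+1}$, there is $c>0$ such that any $n+1$ of the compact convex sets $\{x\in C:\psi(x,\bar y)\le-c\}$, $\bar y\in F(0)$, intersect. So all of them contain a common point $x$. Since $\max_{\bar y\in F(0)}\psi(0,\bar y)=0$, we have $x\ne0$. By convexity, $\tau x$ improves $0$ for every $\tau\in(0,1]$.

- (d) We may take $Y^+=\mathbb R_+$. Let $B$ be the union of the sets $F(x)$ over $x\in\Omega$ with $0<\|x\|\le\varepsilon_L$. This set is presented, and the condition in (a) says that $\min F(0)\le y$ for all $y\in B$. That can be written both as $\exists\bar y\in F(0)\,\forall y\in B:\bar y\le y$ and as $\forall y\in B\,\exists\bar y\in F(0):\bar y\le y$. ■

## 4. Reduction of real quantifiers to finite sets

A *minimax function* is obtained from a polynomial, given by a straight-line program computed in polynomial time, by a bounded number of maximizations and minimizations over cubes $I^d$. It is locally Lipschitz in its remaining variables, and its graph is defined by a short formula.

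That the quantifiers of the real hierarchy can be restricted to compact ranges is due to Schaefer and Štefankovič (2024). We include a proof of the version we need, which has no bound on the degree.

**Lemma 2** *Fix $k$. From a $\Sigma_k$ sentence one can compute in polynomial time a straight-line program for a polynomial $p$ such that*
$$\max_{z^1\in I^{d_1}}\ \min_{z^2\in I^{d_2}}\cdots\ p(z^1,\dots,z^k) \tag{3}$$
*is positive if the sentence is true and negative if it is false.*

**Proof** Say that a minimax function $V(z,\varepsilon)$ *represents* a formula $\varphi(z)$ if $\varphi(z)$ holds exactly when $V(z,\varepsilon)\ge0$ for all small $\varepsilon>0$. When $\varphi(z)$ fails, semialgebraicity gives $V(z,\varepsilon)<0$ for all small $\varepsilon>0$. We show by induction that a formula with $k$ blocks, the first existential, is represented by a function with $k$ alternating operations, the first a maximum.

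- For $k=1$, write the formula as $\exists w:g(z,w)=0$, with $g\ge0$ of degree at most four. Take $V(z,\varepsilon)=\max_{w\in I^d}\left(-\varepsilon^4g(z,w/\varepsilon)\right)$.

- Consider $\exists u\,\neg\varphi(z,u)$, where $V$ represents $\varphi$. By Lemma 1(c), $V'=-V-\varepsilon^{2^L}$ represents $\neg\varphi$. For $\delta>0$ put
$$V''(z,\delta)=\max_{u\in I^d}\ \min_{\theta\in I}V'(z,u/\delta,\delta\theta^2).$$
If $\neg\varphi(z,u_0)$ holds, then by continuity $V'(z,u_0,\cdot)\ge0$ on some interval $[0,\delta_0]$. Hence $V''(z,\delta)\ge0$ for small $\delta$. Conversely, if $V''(z,\delta)\ge0$ for some $\delta>0$, a maximizer $u$ satisfies $\neg\varphi(z,u/\delta)$.

  The minimum over $\theta$ merges with the first operation of $V'$. To remove the division, run the program on pairs of numerators and denominators. The final denominator is a power of $\delta$, and dropping it changes no sign.

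A sentence is thus represented by a function $V(\varepsilon)$. By Lemma 1(a), it is true if and only if $V(\varepsilon_L)\ge0$. Lemma 1(a) also gives $K$ such that $V(\varepsilon_L)<0$ implies $V(\varepsilon_L)+\varepsilon_K<0$. The number $V(\varepsilon_L)+\varepsilon_K$ has the form (3) and the required sign. ■

The maximizers of a minimax function are defined with several quantifier blocks. The next lemma finds approximate maximizers in a finite set defined with one block. Its proof uses two known ideas. One is the chain rule along curves for conservative fields (Bolte and Pauwels, 2021; Pauwels, 2023). The other is that a subdifferential with a small graph has finitely many critical points after a generic tilt (Drusvyatskiy, Ioffe and Lewis, 2016).

**Lemma 3** *Let $V(y,z)$ be a minimax function on $\mathbb R^\ell\times\mathbb R^d$, let $D\subset\mathbb R^\ell$ be finite and presented, and let $K$ be polynomially bounded. There is a finite presented set $D'\subset D\times I^d$ with the following property. For every $y\in D$, the fibre $D'_y$ contains an $\varepsilon_K$-maximizer and an $\varepsilon_K$-minimizer of $V(y,\cdot)$ on $I^d$.*

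**Proof** Call a semialgebraic set $\Gamma\subset\mathbb R^N\times\mathbb R\times\mathbb R^N$ *isotropic* if every semialgebraic curve $(x,t,\xi)$ in $\Gamma$ satisfies $\dot t=\langle\xi,\dot x\rangle$ at all but finitely many parameter values.

Such a set has dimension at most $N$. Indeed, on a smooth stratum the form $dt-\sum\xi_i\,dx_i$ vanishes, and hence so does $\sum d\xi_i\wedge dx_i$. Each tangent space therefore projects injectively onto an isotropic subspace of the symplectic space $\mathbb R^{2N}$.

Write $\zeta\perp z$ if $z\in I^d$ and $(1-z_i^2)\zeta_i=0$ for all $i$. Along a curve satisfying this relation,
$$\langle\zeta,\dot z\rangle=0 \tag{4}$$
wherever $z$ is differentiable, because $\zeta_i\ne0$ forces $z_i$ to be at an extremum.

*Step 1. Every minimax function $U$ has a presented isotropic set $\Gamma_U$ that contains $(x,U(x),\xi)$ for all $x$ and all $\xi\in\partial U(x)$.*

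For a polynomial, take the graph of $(U,\nabla U)$. It is presented, since a straight-line program can be differentiated operation by operation.

Now let $U'(y)$ be the maximum or the minimum of $U(y,z)$ over $z$ in a cube, with $y\in\mathbb R^N$. We claim that
$$\partial U'(y)\subseteq\operatorname{conv}\{\eta:\ \exists z,\zeta\ \text{ with }\ U(y,z)=U'(y),\ (\eta,\zeta)\in\partial U(y,z),\ \zeta\perp z\}. \tag{5}$$
The function $U'$ is $C^1$ on an open set of full measure. Let $y$ lie in that set and let $z$ be optimal. Then $(y,z)$ is an extremum of $U-U'$ on the product of $\mathbb R^N$ with the cube. By the Fermat rule, $\nabla U'(y)$ belongs to the set in braces. That set is locally bounded and has a closed graph as a function of $y$. Clarke's gradient formula (Clarke, 1983, Theorem 2.5.1) now gives (5).

Define $\Gamma_{U'}$ as the set of triples $(y,t,\sum_{j=0}^N\theta_j\eta^j)$ such that $\theta$ lies in the unit simplex and, for each $j$, there are $z^j,\zeta^j$ with
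$$\big((y,z^j),t,(\eta^j,\zeta^j)\big)\in\Gamma_U,\qquad\zeta^j\perp z^j .$$
By (5) and Carathéodory's theorem, it contains the required triples. Its formula is existential and uses $N+1$ copies of the formula for $\Gamma_U$. Since the number of operations is bounded, the total length stays polynomial.

A semialgebraic curve in $\Gamma_{U'}$ lifts to the auxiliary variables by semialgebraic choice. Isotropy of $\Gamma_U$ and (4) give $\dot t=\langle\eta^j,\dot y\rangle$ for each $j$. Averaging with the weights $\theta_j$ shows that $\Gamma_{U'}$ is isotropic.

*Step 2. Tilting.* For $y\in D$, let $\Gamma^y$ be the set of $(z,t,c)\in I^d\times\mathbb R\times\mathbb R^d$ for which there are $\eta,\zeta$ with
$$\big((y,z),t,(\eta,\zeta)\big)\in\Gamma_V,\qquad(\zeta-c)\perp z .$$
Since $y$ is fixed, lifting and (4) give $\dot t=\langle\zeta,\dot z\rangle=\langle c,\dot z\rangle$ along curves. So $\Gamma^y$ is isotropic and $\dim\Gamma^y\le d$. Put
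$$D'(c)=\{(y,z):y\in D,\ \exists t\ \ (z,t,c)\in\Gamma^y\}.$$
As $D$ is finite, the set $E$ of those $c$ for which $D'(c)$ is infinite has dimension less than $d$. The set $E$ is defined by a short formula, because a bounded set is infinite exactly when it contains distinct points arbitrarily close to each other. By Lemma 1(b), we can choose $c=c_L\notin E$ with $2\|c\|_1\le\varepsilon_K$. The set $D'=D'(c)$ is finite and presented.

Let $y\in D$, and let $z$ maximize or minimize $V(y,\cdot)-\langle c,\cdot\rangle$ on $I^d$. The subdifferential of $V(y,\cdot)$ is contained in the projection of $\partial V(y,z)$ (Clarke, 1983, Proposition 2.3.16). Hence the Fermat rule gives $(y,z)\in D'$. Finally, $z$ is $2\|c\|_1$-optimal for $V(y,\cdot)$. ■

For a nonempty finite set $T\subset\mathbb R^k$, define
$$\operatorname{val}T=\max_{a_1}\ \min_{a_2}\ \max_{a_3}\cdots\ a_k .$$
There are $k$ alternating operations, and $a_j$ ranges over the numbers for which $(a_1,\dots,a_j)$ extends to a point of $T$.

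**Theorem 3** *Fix $k\ge2$. From a $\Sigma_k$ sentence one can compute in polynomial time an existential formula defining a nonempty finite set $T\subset\mathbb R^k$ such that $\operatorname{val}T>0$ if the sentence is true and $\operatorname{val}T<0$ if it is false. Moreover, on $T$ each coordinate $a_j$ with $j<k$ satisfies $|a_j|\le\frac12$ and determines $a_1,\dots,a_{j-1}$.*

**Proof** Take $p$ from Lemma 2. Let $V_j(z^1,\dots,z^j)$ be the result of the last $k-j$ operations in (3). Thus $V_k=p$, and $V_0\ne0$ is the number (3). By Lemma 1(a), choose $K$ with $k\varepsilon_K<|V_0|$.

Start from the one-point set $D_0=\mathbb R^0$ and apply Lemma 3 to $V_1,\dots,V_k$ in turn. This gives finite presented sets $D_j\subset D_{j-1}\times I^{d_j}$ with nonempty fibres. Restrict the $j$-th operation in (3) to the corresponding fibre of $D_j$. By backward induction, the restricted value at a point of $D_j$ differs from $V_j$ by at most $(k-j)\varepsilon_K$. So the restricted value of (3) has the sign of $V_0$.

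For $j<k$, the linear forms that are not injective on $D_j$ form a finite union of hyperplanes, defined by a short formula. Lemma 1(b) gives a form $a_j$ that is injective on $D_j$ and bounded there by $\frac12$. Let
$$T=\big\{\big(a_1(z^1),\ \dots,\ a_{k-1}(z^1,\dots,z^{k-1}),\ p(z)\big):z\in D_k\big\}.$$
By injectivity, $\operatorname{val}T$ is the restricted value of (3), and $a_j$ determines the earlier coordinates. ■

**Remark 2** For $k=2$, the sentence is false exactly when every first coordinate of $T$ occurs together with a negative second coordinate. Thus inclusion between two finite, existentially defined subsets of the real line is already $\Pi_2\mathbb R$-hard.

## 5. Completeness results

We first encode a $\Sigma_3$ sentence in the function $r_W$ of Section 3.

**Proposition 2** *From a $\Sigma_3$ sentence one obtains a nonempty finite presented set $W\subset\mathbb R\times\mathbb R^2$ with the following properties. If the sentence is false, then $r_W(1,s)>0$ for all $s\in\mathbb R$. If it is true, then $r_W(1,s)<0$ for some $s\in I$.*

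**Proof** Take $T$ from Theorem 3, and write its points as $(a,b,\gamma)$. Let $T_1$ be the set of first coordinates. For a second coordinate $b$, let $a(b)$ be the first coordinate it determines, and let $g(b)$ be the largest $\gamma$ that occurs with it. Then
$$\operatorname{val}T=\max_{a\in T_1}\ \min_{b:\,a(b)=a}g(b).$$
By Lemma 1(a), choose $\delta=\varepsilon_L\le\frac12$ so that distinct points of $T_1$ are more than $2\delta$ apart. Let $W$ consist of the following pairs, for all $(a,b,\gamma)\in T$:
$$\big(b,(-\gamma,0)\big),\qquad\big(b,(\delta-a,1)\big),\qquad\big(1,(a,-1)\big),$$
$$\big(b,(a',-1)\big)\quad\text{for each }a'\in T_1\text{ with }a'>a .$$
This set is finite and presented. Let $a^+$ be the successor of $a$ in $T_1$, or $+\infty$ if there is none. At $v=(1,s)$, the label $1$ contributes $\min T_1-s$ to the maximum defining $r_W$. A label $b$ contributes
$$\min\{-g(b),\ \ s-a(b)+\delta,\ \ a(b)^+-s\}. \tag{6}$$

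- Suppose that the sentence is false. If $s<\min T_1$, the label $1$ contributes a positive number. Otherwise $a\le s<a^+$ for some $a\in T_1$. There is $b$ with $a(b)=a$ and $g(b)<0$, and (6) is positive for this $b$.

- Suppose that the sentence is true. Choose $a$ such that $g(b)>0$ whenever $a(b)=a$, and put $s=a+\delta\in I$. The label $1$ contributes a negative number. In (6), the first term is negative if $a(b)=a$, the second if $a(b)>a$, and the third if $a(b)<a$. ■

Together with Proposition 1, this already proves hardness for the mappings $F_{\mathcal A_W}$. Their parameter sets, however, are given by degenerate systems of equations. The next proposition replaces these sets by a cube.

**Proposition 3** *Let $W\subset\mathbb R\times\mathbb R^2$ be nonempty, finite and presented. One can compute in polynomial time the rational coefficients of a polynomial map $f:\mathbb R^2\times\mathbb R^d\to\mathbb R^2$, affine in $x$ and of degree at most four in $w$, such that $F(x)=f(x,I^d)$ has the following properties.*

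*(a) If $r_W(1,s)>0$ for all $|s|\le2$, then $0$ is a sharp solution for $F$ and for $\operatorname{conv}F$.*

*(b) If $s\in I$ and $r_W(1,s)<0$, then $(1,s)$ is a descent direction for $F$ and for $\operatorname{conv}F$.*

**Proof** *Step 1. A quartic equation for $W$.* By Lemma 1(a), choose a constant $\mu_1=\varepsilon_J$ smaller than the distance between any two distinct labels. The set $W\times\{\mu_1\}$ is a coordinate projection of the solution set of quadratic equations $g_j(\tilde u)=0$. It is finite, so Lemma 1(a) gives $K$ such that each of its points has a preimage with $\|\tilde u\|_\infty\le1/\varepsilon_K$.

Introduce variables $\eta_0,\dots,\eta_K$, and consider the quadratic equations
$$\eta_0-\tfrac12=0,\qquad\eta_{i+1}-\eta_i^2=0,\qquad\eta_K^2\,g_j(\hat u/\eta_K)=0 .$$
Let $q(u)$ be the sum of the squares of their left-hand sides, where $u=(\hat u,\eta)\in\mathbb R^N$. Replace $W$ by $\varepsilon_KW$, which does not change the sign of $r_W$, and put $\mu_0=\varepsilon_K\mu_1$. Then $u$ has coordinates $t(u)$, $\alpha(u)\in\mathbb R^2$ and $\mu(u)$ such that
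$$\{(t(u),\alpha(u),\mu(u)):u\in I^N,\ q(u)=0\}=W\times\{\mu_0\}. \tag{7}$$
Distinct labels are more than $\mu_0$ apart.

*Step 2. A tolerance.* For $t,\omega\in I$ and $u'\in I^N$, put
$$H(t,u',\omega)=q(u')+\big(t(u')-t+\mu(u')\omega\big)^2 .$$
If $t$ is a label and $H(t,u',\omega)=0$, then (7) gives $t(u')=t$ and $\alpha(u')\in W_t$. By compactness, every sufficiently small $\nu>0$ therefore has these two properties.

(i) If $u\in I^N$ and $q(u)<\nu$, then $t(u)$ is within $\mu_0$ of a label.

(ii) If the hypothesis of (a) holds, then for every $|s|\le2$ there is a label $t$ such that $H(t,u',\omega)<\nu$ implies $\langle\alpha(u'),(1,s)\rangle>0$.

For (ii) we also use that $r_W(1,\cdot)$ then has a positive minimum on $[-2,2]$. Both properties are expressed by short formulas. By Lemma 1(a), they hold for $\nu=\varepsilon_L$, where we take $L\ge3$. In particular $16\nu^2<\nu$.

*Step 3. The mapping.* Let $B$ be the sum of the moduli of the coefficients of $H$, so that $0\le H\le B$ on the cube. Put $M=3(B+2)$. The parameter is
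$$w=(u,z,\sigma,u',\omega)\in I^N\times I^L\times I\times I^N\times I .$$
With $z_0=1$, define
$$Q=q(u)+\sum_{i=1}^L\left(z_i-\tfrac12z_{i-1}^2\right)^2,$$
$$R(x,w)=z_L^2\langle\alpha(u'),x\rangle+x_1\big[H(t(u),u',\omega)-(4L+2)Q\big]+M\sigma^2(\sigma x_2-x_1),$$
$$f(x,w)=\pi\!\left(\frac{t(u)+3\sigma}4\right)+\big[Q+\sigma^2(1-\sigma^2)+R(x,w)\big]e .$$
The function $R$ is linear in $x$, and $f$ has degree at most four in $w$. Note that $f(0,w)$ does not depend on $(u',\omega)$.

The exact recursion $z_i=\frac12z_{i-1}^2$ ends at $z_L=2\nu$. The map $z\mapsto\frac12z^2$ is 1-Lipschitz on $I$, so in general
$$|z_L-2\nu|\le\sum_{i=1}^L\left|z_i-\tfrac12z_{i-1}^2\right|\le\sqrt{LQ}.$$
Consequently,
$$z_L^2\le8\nu^2+2LQ. \tag{8}$$

*Step 4. Proof of (a).* Let $t$ be a label, let $\sigma_0\in\{-1,0,1\}$, and put $\rho=(t+3\sigma_0)/4\in I$. By (1),
$$\langle\lambda_\rho,f(0,w)\rangle+\rho^2=\left(\frac{t(u)+3\sigma}4-\rho\right)^2+Q+\sigma^2(1-\sigma^2).$$
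The minimum of this expression on the cube is $0$. Since $|t(u)-t|\le2$, it is attained exactly when $Q=0$, $\sigma=\sigma_0$ and $t(u)=t$. At all these minimizers,
$$R(x,w)=4\nu^2\langle\alpha(u'),x\rangle+x_1H(t,u',\omega)+M\sigma_0^2(\sigma_0x_2-x_1). \tag{9}$$
By Proposition 1(a), it suffices to find, for each $x\ne0$, a pair $(t,\sigma_0)$ that makes (9) positive for all $(u',\omega)$.

- Suppose that $|x_2|\le2x_1$. By homogeneity we may take $x=(1,s)$ with $|s|\le2$. Take $\sigma_0=0$ and the label $t$ from (ii). If $H<\nu$, the first term of (9) is positive and the second is nonnegative. If $H\ge\nu$, then (9) is at least $\nu-12\nu^2>0$.

- Suppose that $|x_2|>2x_1$. Then $\|x\|_1\le3(|x_2|-x_1)$. Take any label, and take $\sigma_0=\pm1$ with $\sigma_0x_2=|x_2|$. Then (9) is at least
$$M(|x_2|-x_1)-(1+B)\|x\|_1\ge\|x\|_1>0 .$$

*Step 5. Proof of (b).* Let $v=(1,s)$. Since $|s|\le1$, the last term of $R(v,w)$ is nonpositive. We claim that for every $(u,z,\sigma)$ there is $(u',\omega)$ with $R(v,w)<0$.

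- Suppose that $q(u)<\nu$. By (i), some label $t$ is within $\mu_0$ of $t(u)$. Since $r_W(v)<0$, (7) gives $u'$ with $q(u')=0$, $t(u')=t$ and $\langle\alpha(u'),v\rangle<0$. Choose $\omega\in I$ with $H(t(u),u',\omega)=0$. Then
$$R(v,w)\le z_L^2\langle\alpha(u'),v\rangle-(4L+2)Q .$$
The right-hand side is negative, because $Q=0$ forces $z_L=2\nu\ne0$.

- Suppose that $q(u)\ge\nu$. Take $u'=u$ and $\omega=0$, so that $H=q(u)\le Q$. By (8),
$$R(v,w)\le2z_L^2+Q-(4L+2)Q\le16\nu^2-Q\le16\nu^2-\nu<0 .$$

The function $\min_{u',\omega}R(v,w)$ is continuous in $(u,z,\sigma)$, so it is bounded above by some $-c<0$. We have $f(\tau v,w)=f(0,w)+\tau R(v,w)e$, and $f(0,w)$ does not depend on $(u',\omega)$. Hence
$$F(0)-c\tau e\subseteq F(\tau v)+\mathbb R^2_+\qquad\text{for all }\tau>0 .$$
Taking convex hulls gives the same inclusion for $\operatorname{conv}F$. ■

We can now prove the main result. Let $\mathcal C_n$ be the class of unconstrained problems with $Y^+=\mathbb R^2_+$ and
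$$F(x)=f(x,I^d),\qquad x\in\mathbb R^n,$$
where $d$ is arbitrary, all values $F(x)$ are convex, and $f$ is a polynomial map into $\mathbb R^2$, affine in $x$ and of degree at most five in $w$. The input is the list of rational coefficients of $f$.

**Theorem 4** *For problems $(P)$ whose data are given by existential formulas, deciding whether $0$ is a local weak l-minimal solution is*

*(a) $\Pi_3\mathbb R$-complete, both in general and for each fixed $n\ge2$ and $m\ge2$;*

*(b) $\Sigma_2\mathbb R$-complete for $n=1$ and each fixed $m\ge2$;*

*(c) $\Sigma_2\mathbb R$-complete when the graph of $F$ over $\Omega$ is compact and convex, both in general and for each fixed $n\geq1$ and $m\geq2$.*

*The lower bounds in (a) and (b) hold in the classes $\mathcal C_2$ and $\mathcal C_1$, respectively. They hold there even under the promise that $0$ either is a sharp solution or has a descent direction.*

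**Proof** The upper bounds are in Theorem 2. Repeating a criterion, or adding variables on which $F$ does not depend, does not affect local weak l-minimality for compact values. In (c), the added variables are restricted to $I$. So it suffices to prove the lower bounds in the smallest dimensions.

- (a) Given a $\Sigma_3$ sentence, apply Propositions 2 and 3. If the sentence is false, $0$ is a sharp solution for $\operatorname{conv}F$. If it is true, there is a descent direction. Each $F(x)$ is a connected subset of the plane. By the Fenchel–Bunt theorem, every point of its convex hull is a convex combination of two of its points. So $\operatorname{conv}F(x)$ is the image of a cube under
$$(w,w',\theta)\mapsto\tfrac{1+\theta}2f(x,w)+\tfrac{1-\theta}2f(x,w'),$$
and the problem belongs to $\mathcal C_2$.

- (b) Given a $\Sigma_2$ sentence, take $T\subset\mathbb R^2$ from Theorem 3 and put $W=\{(a,(\gamma,0)):(a,\gamma)\in T\}$. Then $r_W(1,s)=\operatorname{val}T$ for every $s$. Apply Proposition 3, set $x_2=0$, and pass to convex hulls as in (a). If the sentence is true, $0$ is a sharp solution. If it is false, $1$ is a descent direction.

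- (c) Take the same $T$, and let $T_1$ be its set of first coordinates. Choose $\delta=\varepsilon_L$ smaller than the distance between any two distinct points of $T_1$. Put
$$C_0=\operatorname{conv}\pi(T_1),\qquad C_1=\operatorname{conv}\big(\pi(T_1)\cup\{\pi(a)-\delta^2e:(a,\gamma)\in T,\ \gamma<0\}\big).$$
Let $F(x)=(1-x)C_0+xC_1$ on $\Omega=[0,1]$, with $Y^+=\mathbb R^2_+$. The graph is compact and convex, and it is presented by Carathéodory's theorem.

  If the sentence is false, then $C_0-\delta^2e\subseteq C_1$, so every $x\in(0,1]$ improves $0$. If it is true, some $a\in T_1$ occurs only with positive $\gamma$. By (1), $\langle\lambda_a,\cdot\rangle\ge-a^2$ on $C_1$, and hence on every $F(x)$. Equality holds at $\pi(a)\in F(0)$, so no point improves $0$. ■

The following corollary applies to optimality conditions of any order, whatever derivative they use.

**Corollary 1** *Suppose that a polynomial-time procedure assigns to each problem in $\mathcal C_2$ a sentence over the reals that has at most two quantifier blocks, or has the form ∃∀∃. Suppose that this sentence is true whenever $0$ is a sharp solution, and false whenever there is a descent direction. Then $\Sigma_3\mathbb R=\Pi_3\mathbb R$.*

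**Proof** By Theorem 4, the procedure gives $\Pi_3\mathbb R\subseteq\Sigma_3\mathbb R$. Taking complements gives the reverse inclusion. ■

**Remark 3** These are worst-case results about exact decisions. In the constructed problems the number $d$ of parameters grows with the input, and the constants in Definition 2 may be doubly exponentially small. If convex values are not required, degree four suffices, by Proposition 3.

## 6. Conclusion

For existentially defined data, recognizing a local weak l-minimal solution is complete for the third level of the real polynomial hierarchy. The full difficulty is already present at first order, with two variables, two criteria and convex values. Restricting to one variable, or to compact convex graphs, lowers the complexity to the second level. Unless the hierarchy collapses, a general necessary and sufficient condition that can be written down in polynomial time must therefore keep three alternating quantifier blocks, as the conditions of Proposition 1 do. It remains open whether the degrees four and five can be lowered, and what the exact complexity is for one criterion.
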